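\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{Sharp Thresholds for Estimation and Support Recovery in
Gauss--Bernoulli Sparse PCA of Large Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $N\times N$ signal of rank $r$ with a jointly sparse
Gauss--Bernoulli prior of density $\rho$, observed in Gaussian orthogonal
noise of variance $\Delta$. Lesieur, Krzakala and Zdeborov\'a argued that, as
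$r$ grows, the threshold for nontrivial estimation tends to $\Delta=\rho$ and
errors in the support become exponentially rare. We prove sharp forms of both
statements. For large fixed $r$, uniformly in $\rho$ bounded away from one,
the threshold is $\rho e^{-\theta}$ up to a relative error $e^{-cr^{1/3}}$,
where $\sinh\theta-\theta=2h(\rho)/(\rho r)$ and $h$ is the binary entropy.
For fixed $\Delta<\rho<1$ and every diverging rank $r=o(N)$, the optimal
fraction of support errors is $e^{-\cC r+o(r)}$. If $r=o(N^{1/9})$, it is
asymptotic to $Kr^{-1/2}e^{-\cC r}$. Both constants are explicit. In the same
regime the whole support, although of extensive size, can be recovered with
probability tending to one if and only if
$\cC r-\log N+\frac12\log\log N\to+\infty$. For $\Delta<\rho^2$ a
polynomial-time algorithm attains these limits on support recovery.
\end{abstract}

\section{Introduction}

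Consider the observation
\begin{equation}\label{eq:model}
 Y=\frac{1}{\sqrt N}X^\top X+W ,
\end{equation}
where the columns $x_1,\dots,x_N$ of $X\in\R^{r\times N}$ are independent with
law
\begin{equation}\label{eq:prior}
 P_0=(1-\rho)\,\delta_0+\rho\,\cN(0,I_r).
\end{equation}
The noise $W$ is an independent Gaussian orthogonal matrix: it is symmetric,
with independent centered Gaussian entries of variance $\Delta$ above the
diagonal and $2\Delta$ on it. Put $s_\mu=1\{x_\mu\ne0\}$, and call
$S=\{\mu:s_\mu=1\}$ the support. We measure what $Y$ reveals by
\[
 \mathrm{MMSE}_N=\frac{\E\|X^\top X-\E[X^\top X\mid Y]\|_F^2}{rN^2},\qquad
 e_N=\min_{\hat S}\frac{\E|\hat S\sd S|}{N},\qquad
 p_N=\max_{\hat S}\PP(\hat S=S),
\]
where $\hat S$ ranges over all functions of $Y$.

Lesieur, Krzakala and Zdeborov\'a \cite{LKZ15} studied this model by sending
first $N$ and then $r$ to infinity. They concluded that nontrivial estimation
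is possible up to $\Delta=\rho$, with the same error as if $S$ were known, and
that a given index is misclassified with probability exponentially small in
$r$. Approximate message passing (AMP), in contrast, needs $\Delta<\rho^2$.
Their derivation assumes the replica formula, and it assumes that the
$r\times r$ order parameter is a multiple of the identity.

We address two questions that this limit leaves open. (Q1) Where is the
threshold at a finite rank, in particular when $\rho$ is small enough to
compete with $r$? (Q2) What is the optimal support error when $r$ grows with
$N$, and at which rank does the last error disappear?

Theorem~\ref{thm:threshold} answers (Q1) for large $r$, uniformly in
$\rho\le\rho_0<1$, up to a stretched-exponential error.
Theorem~\ref{thm:support}, our main result, answers (Q2) for fixed
$\Delta<\rho<1$ and $1\ll r\ll N$. On the exponential scale, classifying one
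index is exactly as hard as telling $\cN(0,I_r)$ from
$\cN(0,\frac\rho\Delta I_r)$. For $r=o(N^{1/9})$ the two error probabilities
even have ratio tending to one. This locates the rank needed for exact
recovery up to an additive constant.

\subsection{Motivation and background}

The replica formula used in \cite{LKZ15} is now a theorem. It was proved for
rank one in \cite{DM14,BDM16}, and for every fixed rank by Lelarge and Miolane
\cite{LM19}. At rank $r$ it is a variational problem over matrices. Barbier,
Ko and Rahman \cite{BKR24} reduce it to a scalar problem, also for slowly
growing rank, when the entries of $X$ are independent. The prior
\eqref{eq:prior} is not of that type, and for it the scalar form is taken as
an ansatz in \cite{LKZ15,LKZ17}. A large-rank, small-density scaling of the
threshold in a related clustering model is derived in \cite{PLKZ22}.

These results concern mutual information and mean-squared error to leading
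order. They do not resolve error probabilities of order $1/N$, which exact
recovery requires. At bounded rank, exact recovery is associated with supports
of size $o(N)$ \cite{AW09,LKZ15}. The closest sharp results we know for
extensive supports are those of Hajek, Wu and Xu \cite{HWX17} on a hidden
community, where a Chernoff information also determines the threshold. There
the entries are independent given the support. In \eqref{eq:model} they are
coupled through the Gaussian factors, and a constant fraction of the variance
of these factors remains unknown even when $S$ is given. The main step of our
converse shows that this unknown part gives no help in classifying an index.

Several of our tools are borrowed. Refining a rough estimate one index at a
time, and proving a converse by changing one label, are standard in community
detection \cite{MNS15,GMZZ17,HWX17}. Our resolvent computation is that of
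Benaych-Georges and Nadakuditi \cite{BGN11}; see \cite{Huang18} for growing
rank. We include it because we need exponential probability bounds.

In \cite{LKZ15} the diagonal of $W$ has variance $\Delta$. This makes no
difference to Theorem~\ref{thm:threshold}. Our proof of
Theorem~\ref{thm:support} uses orthogonal invariance, and we state it only for
the convention above. Throughout, $\|\cdot\|$ is the operator norm, logarithms
are natural, and $h(t)=-t\log t-(1-t)\log(1-t)$.

\section{From matrix to scalar state evolution}

\subsection{The replica formula}

In this section $r$ is fixed and $x\sim P_0$ has a finite fourth moment. Put
$\Sigma=\E xx^\top$. For $A\succeq0$ let $y=A^{1/2}x+z$ with $z\sim\cN(0,I_r)$,
and let $\hat x$ and $\Gamma$ be the conditional mean and covariance of $x$
given $y$. Define
\[
 \psi(A)=\tfrac12\Tr(A\Sigma)-I(x;y),\qquad F(A)=\E\,\hat x\hat x^\top,\qquad
 \Phi(Q)=\psi(Q/\Delta)-\frac{\|Q\|_F^2}{4\Delta}.
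\]
The state evolution of \cite{LKZ15} is the map $Q\mapsto F(Q/\Delta)$.

We use two known results. First, by \cite{LM19}, $I(X;Y)/N$ converges to
$\|\Sigma\|_F^2/(4\Delta)-\max_{Q\succeq0}\Phi(Q)$, and for almost every
$\Delta$,
\begin{equation}\label{eq:LM}
 r\,\mathrm{MMSE}_N\longrightarrow\|\Sigma\|_F^2-\|Q\|_F^2
 \quad\text{for every maximizer $Q$ of $\Phi$.}
\end{equation}
The diagonal of $Y$ carries $O(1)$ information and does not affect these
limits. Second, by \cite{PP09,RPD18},
\begin{equation}\label{eq:deriv}
 \nabla\psi(A)=\tfrac12F(A),\qquad DF(A)[H]=\E[\Gamma H\Gamma].
\end{equation}
The right-hand sides are continuous on the closed cone $A\succeq0$, because
the variables $\|\Gamma\|^2\le\E[|x|^4\mid y]$ are uniformly integrable. Hence
\eqref{eq:deriv} also holds along curves in the boundary of the cone.

Every maximizer $Q$ is a fixed point of state evolution. Indeed, the
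derivative of $\Phi$ along the segment from $Q$ to $F(Q/\Delta)$ is
$\|F(Q/\Delta)-Q\|_F^2/(2\Delta)$, and it cannot be positive.

\subsection{Anisotropic fixed points are unstable}

The invariance of $\Phi$ under rotations does not by itself make its
maximizers invariant. The following observation does.

\begin{proposition}\label{prop:iso}
Let $P_0$ be orthogonally invariant. If a fixed point $Q$ has two eigenvalues
$q_1\ne q_2$, then the linearized state evolution at $Q$ has an eigenvalue at
least $1+(q_1-q_2)^2/(2\Delta)$, and $Q$ is not a local maximizer of $\Phi$.
\end{proposition}

\begin{proof}
Take $Q$ diagonal. The linearization is the self-adjoint map
$\cD H=\E[\Gamma H\Gamma]/\Delta$. Let $H=E_{12}+E_{21}$ and
$J=E_{11}+E_{22}$, where $E_{ij}$ are the matrix units. Every rotation of $Q$
is a fixed point. Differentiating along rotations of the first two coordinates
gives $\cD H=H$, since $q_1\ne q_2$. Now
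\[
 \Tr(\Gamma J\Gamma J)-\Tr(\Gamma H\Gamma H)=(\Gamma_{11}-\Gamma_{22})^2 .
\]
Also $\E\Gamma=\Sigma-Q$, and $\Sigma$ is a multiple of the identity. By
Jensen's inequality,
\[
 \Tr(J\,\cD J)\ge\Tr(H\,\cD H)+\frac{(q_1-q_2)^2}{\Delta}
 =2+\frac{(q_1-q_2)^2}{\Delta}.
\]
As $\|J\|_F^2=2$, this proves the first claim. For the second, the derivative
of $t\mapsto\Phi(Q+tJ)$ is $t\,(\Tr(J\,\cD J)-2)/(2\Delta)+o(t)$, which is
positive for small $t>0$.
\end{proof}

\section{The threshold at large fixed rank}

From now on the prior is \eqref{eq:prior}.

\begin{theorem}\label{thm:threshold}
For every $\rho_0\in(0,1)$ there are $c>0$ and $r_0$ such that the following
holds for all $r\ge r_0$ and $0<\rho\le\rho_0$. Let $\theta>0$ solve
\[
 \sinh\theta-\theta=\kappa,\qquad \kappa=\frac{2h(\rho)}{\rho r}.
\]
There is a threshold $\Delta_c$ with
\begin{equation}\label{eq:Dc}
 \rho e^{-\theta}\le\Delta_c\le\rho e^{-\theta}\bigl(1+e^{-cr^{1/3}}\bigr)
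\end{equation}
and the following properties as $N\to\infty$. If $\Delta>\Delta_c$, then
$\mathrm{MMSE}_N$ tends to its trivial value $\rho^2$. If $\Delta<\Delta_c$,
then every limit point of $\mathrm{MMSE}_N$ equals $\rho^2-q^2$ for some $q$
with
\begin{equation}\label{eq:q}
 0<\rho-\Delta-\rho e^{-cr^{1/3}}\le q\le\rho-\Delta .
\end{equation}
\end{theorem}

The value $q=\rho-\Delta$ corresponds to a known support. Thus the error jumps
at $\Delta_c$ from the trivial value almost to the known-support value. Two
special cases of \eqref{eq:Dc}, both for $r\to\infty$, are
\[
 \Delta_c=\rho\Bigl[1-\Bigl(\frac{12h(\rho)}{\rho r}\Bigr)^{1/3}
 +O(r^{-2/3})\Bigr]\quad(\rho\text{ fixed}),\qquad
 \Delta_c\sim\frac{\rho r}{4\log(1/\rho)}\quad(\log(1/\rho)\gg r).
\]
In the range of the theorem, the approximation $\Delta_c\sim\rho$ of
\cite{LKZ15} is therefore valid exactly when $r\gg\log(1/\rho)$.

In the proof, constants depend only on $\rho_0$. We write
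$g(a)=a-\log(1+a)$ and $L=h(\rho)/\rho=r\kappa/2$. Note that
$\log(1/\rho)\le L\le1+\log(1/\rho)$.

\subsection{Two expressions for the potential}

By Proposition~\ref{prop:iso}, it suffices to consider $Q=\Delta aI$. Set
$D(a)=4\psi(aI)/(\rho ra^2)$. Then
\begin{equation}\label{eq:PhiD}
 \Phi(\Delta aI)=\frac{ra^2}{4}\bigl(\rho D(a)-\Delta\bigr),
 \qquad\text{and we define}\qquad \Delta_c=\rho\sup_{a>0}D(a).
\end{equation}
For $\Delta>\Delta_c$ the only maximizer is $Q=0$.

Consider the channel $y=\sqrt b\,x+z$, and let $s=1\{x\ne0\}$. In terms of
$V=|y|^2/(1+b)$, the posterior log-odds of $s=1$ are
\[
 \ell_b=\log\frac{\rho}{1-\rho}+\frac r2g(b)+\frac b2(V-r),
 \qquad\text{where}\quad -L\le\log\frac\rho{1-\rho}\le-L+C .
\]
Given $s=1$ we have $V\sim\chi^2_r$. Put $\eta(b)=H(s\mid y)/h(\rho)$. The
chain rule $I(x;y)=I(s;y)+\frac{\rho r}2\log(1+b)$ gives
\begin{equation}\label{eq:D1}
 D(a)=\frac{2\,(g(a)-\kappa+\kappa\eta(a))}{a^2}.
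\end{equation}
Next, $\hat x=(1+e^{-\ell_b})^{-1}\sqrt b\,y/(1+b)$. Weighting the law
$\chi_r^2$ by $V/r$ produces $\chi^2_{r+2}$, so
$\E|\hat x|^2=\rho r\,b\,p(b)/(1+b)$, where
$p(b)=\E(1+e^{-\ell_b})^{-1}$ with $V\sim\chi^2_{r+2}$. By \eqref{eq:deriv},
\begin{equation}\label{eq:D2}
 D(a)=\int_0^a\frac{p(b)}{1+b}\,\frac{2b\,db}{a^2}.
\end{equation}

Differentiation shows that $2(g(a)-\kappa)/a^2$ has maximum $e^{-\theta}$,
attained at $a=e^\theta-1$. With \eqref{eq:D1}, this proves the lower bound in
\eqref{eq:Dc}.

For large $r$ we have $e^{-\theta}>\rho$, because $(\sinh t-t)/(1+t)$ is
bounded away from zero on $t\ge\log(1/\rho_0)$. Since $D(0+)=\rho$ and
$D(\infty)=0$, the function $D$ has a maximizer $a_c>0$. By \eqref{eq:D2},
\begin{equation}\label{eq:ac}
 e^{-\theta}\le D(a_c)=\frac{p(a_c)}{1+a_c},\qquad\text{so}\qquad
 a_c\le e^\theta-1 .
\end{equation}

\subsection{Location of the maximizer}

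We claim that there are constants $\delta,c>0$ such that, for large $r$,
\begin{equation}\label{eq:claim}
 g(a_c)\ge(1+\delta)\kappa,\qquad a_c\ge c\min(\theta,1).
\end{equation}

Suppose first that $\kappa\le\kappa_0$, a small constant. If $b^2\le\kappa$,
then $\ell_b\le C$ on the event $V\le r$. Hence $p(b)\le1-c_1$, with $c_1>0$
independent of $\kappa_0$. Equations \eqref{eq:D2} and \eqref{eq:ac} give
\[
 1-\theta\le D(a_c)\le1-c_1\min(1,\kappa/a_c^2).
\]
Choose $\kappa_0$ so that $\theta\le\min(c_1/8,\log2)$. Then
$a_c^2\ge c_1\kappa/\theta\ge c_1\theta^2/6$. Moreover $a_c\le1$, so
$g(a_c)\ge a_c^2/4\ge2\kappa$.

Suppose now that $\kappa\ge\kappa_0$, so that $e^\theta\le C\kappa$. For
$\delta\le1/2$ define $b_\pm$ by $g(b_\pm)=(1\pm\delta)\kappa$. Then
$b_-\ge\kappa/2$, and $b_-/b_+\ge(1-\delta)/(1+\delta)$ by convexity of $g$.
For $b\le b_-$ put $t=\delta/(4(1+b))$. The inequality $b^2/(1+b)\le2g(b)$
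gives $tb^2\le\delta\kappa/2$. Using the moment generating function of
$\chi^2_{r+2}$ and $-\log(1-tb)\le tb+t^2b^2$, we obtain
\[
 p(b)\le\E e^{t\ell_b}\le Ce^{-\frac{rt}2(\kappa-g(b)-tb^2)}
 \le Ce^{-\frac{r\delta^2\kappa}{16(1+b)}}\le\frac{C'(1+b)}{r\delta^2\kappa}.
\]
For every $a\le b_+$, equation \eqref{eq:D2} now yields
\[
 D(a)\le\frac{C'}{r\delta^2\kappa}+\frac{1-b_-^2/b_+^2}{1+b_-}
 \le C''e^{-\theta}\Bigl(\frac1{r\delta^2}+\delta\Bigr).
\]
This is smaller than $e^{-\theta}$ if we choose $\delta$ small and then $r$
large. Hence $a_c>b_+\ge\kappa_0$, which completes the proof of
\eqref{eq:claim}.

\subsection{End of the proof}

The function $\beta(b)=(g(b)-\kappa)/b$ is increasing. By \eqref{eq:claim} and
$\kappa\ge c/r$,
\[
 \beta(a_c)\ge c\min(\theta,1)\ge c'r^{-1/3}.
\]
For $b\ge a_c$ put $t=\beta(b)/b\in(0,1/2)$. Whether $V$ has $r$ or $r+2$
degrees of freedom,
\begin{equation}\label{eq:chernoff}
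 \E e^{-t\ell_b}\le e^{tL}(1+b)^{tr/2}(1+tb)^{-r/2}\le e^{-r\beta(b)^2/4},
\end{equation}
where we used $\log(1+tb)\ge tb-t^2b^2/2$. In particular
$1-p(b)\le e^{-cr^{1/3}}$ for all $b\ge a_c$.

The inequality $\log(1+v)\le v^t/t$, used with exponents $t$ and $1-t$, gives
\[
 H(s\mid y)=\rho\,\E\bigl[\log(1+e^{-\ell_b})+e^{-\ell_b}\log(1+e^{\ell_b})
 \,\big|\,s=1\bigr]\le\frac{\rho\,\E[e^{-t\ell_b}\mid s=1]}{t(1-t)} .
\]
At $b=a_c$, equation \eqref{eq:ac} shows that
$1/(Lt)\le Ce^\theta/L\le C'(1+\kappa)/L\le C''$. Thus
$\eta(a_c)\le Ce^{-cr^{1/3}}$. By \eqref{eq:D1} and \eqref{eq:claim},
$D(a_c)\le e^{-\theta}(1+\eta(a_c)/\delta)$. After decreasing $c$, this is the
upper bound in \eqref{eq:Dc}.

Finally let $\Delta<\Delta_c$. By \eqref{eq:PhiD}, every maximizer
$Q=\Delta aI$ has $a\ge a_c$. The fixed-point equation reads
$\Delta(1+a)=\rho p(a)$, so $q=\Delta a=\rho p(a)-\Delta$. This gives
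\eqref{eq:q}; its left-hand side is positive because
$1-e^{-\theta}\ge cr^{-1/3}$. Equation \eqref{eq:LM} now proves the theorem
for almost every $\Delta$. Monotonicity of $\mathrm{MMSE}_N$ in $\Delta$
extends it to every $\Delta\ne\Delta_c$. \qed

\section{Support recovery at growing rank}

Fix $0<\Delta<\rho<1$, and define
\[
 \gamma=\frac\rho\Delta,\qquad
 \tau=\frac{\gamma\log\gamma}{\gamma-1}\in(1,\gamma),\qquad
 \lambda=\frac{1-1/\tau}{1-1/\gamma}\in(0,1),
\]
\[
 \cC=\frac{\tau-1-\log\tau}{2},\qquad
 K=\frac{\rho^\lambda(1-\rho)^{1-\lambda}}
        {\lambda(1-\lambda)\sqrt\pi\,\log\gamma}.
\]

\begin{theorem}\label{thm:support}
Fix $0<\Delta<\rho<1$, and let $r\to\infty$ with $r=o(N)$.
\begin{enumerate}
\item[(a)] We have $e_N=e^{-\cC r+o(r)}$. If $r=o(N^{1/9})$, then
\[
 e_N=(1+o(1))\,K\,r^{-1/2}e^{-\cC r}.
\]
\item[(b)] Let $d_N=\cC r-\log N+\frac12\log\log N$. Then $p_N\to1$ if and
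only if $d_N\to+\infty$. If $d_N\to-\infty$, then $p_N\to0$.
\item[(c)] If $\Delta<\rho^2$, a polynomial-time estimator, using $O(N^2)$
eigendecompositions, attains the errors in (a). It recovers $S$ with
probability tending to one whenever $d_N\to+\infty$.
\end{enumerate}
\end{theorem}

Since $\cC\to0$ as $\Delta\uparrow\rho$, monotonicity in the noise gives
$e_N=e^{-o(r)}$ for $\Delta\ge\rho$. So the error is exponentially small in
$r$ precisely when $\Delta<\rho$.

In this section constants may depend on $\rho$ and $\Delta$. We put
$\eta_0=(r/N)^{1/4}$. An event is called \emph{negligible} if its probability
is $O(e^{-Cr})$ for every constant $C$. An event of probability
$O(e^{-c\eta_0^2N})$ is negligible. In particular, outside a negligible event,
\begin{equation}\label{eq:size}
 \bigl||S|/N-\rho\bigr|\le\eta_0 .
\end{equation}
When we condition on $S$, we assume \eqref{eq:size}, and all estimates are
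uniform in such $S$. We write $X_T$ and $Y_T$ for the columns and the
principal submatrix indexed by $T$. For fixed $S$ and $T$, and
$\eta_0\le\eta\le1$, the standard bound on the singular values of a Gaussian
matrix \cite{DS01} gives, for large $N$,
\begin{equation}\label{eq:wishart}
 \PP\bigl(\|X_TX_T^\top-|T\cap S|\,I\|>\eta N\bigr)\le e^{-c\eta^2N}.
\end{equation}

\subsection{The reference test}

Let $u$ have law $\cN(0,I_r)$ with probability $1-\rho$, and law
$\cN(0,\gamma I_r)$ with probability $\rho$. The log-likelihood ratio is
\[
 \ell(u)=\tfrac12(1-1/\gamma)\,(|u|^2-\tau r).
\]
The Bayes test compares it with $t_0=\log\frac{1-\rho}\rho$. Its error is
$\bar e_r=\E_0\min(1-\rho,\rho e^\ell)$, where $\E_0$ refers to $\cN(0,I_r)$.

We evaluate $\bar e_r$ by the usual exponential tilting. The density of
$\cN(0,\tau I_r)$ with respect to $\cN(0,I_r)$ is $e^{\lambda\ell+\cC r}$.
Under the tilted law, $\ell$ is a centered multiple of a $\chi^2_r$ variable,
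with variance $r(\log\gamma)^2/2$. By the local central limit theorem, the
density of $\ell$ under $\cN(0,I_r)$ is
\begin{equation}\label{eq:density}
 t\longmapsto\frac{e^{-\cC r-\lambda t}}{\sqrt{\pi r}\,\log\gamma}\,f_r(t),
\end{equation}
where the $f_r$ are uniformly bounded and tend to $1$ locally uniformly.
Dominated convergence gives
\begin{equation}\label{eq:ebar}
 \bar e_r\sim Kr^{-1/2}e^{-\cC r}.
\end{equation}

\subsection{A spectral estimate}

\begin{lemma}\label{lem:spec}
Fix $\nu\in(0,1]$, $\zeta>0$ and $b>\sigma:=\sqrt{\nu\Delta}$, and put
$z_b=b+\sigma^2/b$. There are $c,C>0$ such that the following holds for
$\eta_0\le\eta\le c$. Let $B$ be a deterministic $r\times n$ matrix with
$|n/N-\nu|\le\eta$ and $\|BB^\top-bI\|\le\eta$. Let $W_n$ be an $n\times n$
principal submatrix of $W$, and let $M=B^\top B+W_n/\sqrt N$. With probability
at least $1-e^{-c\eta^2N}$:
\begin{enumerate}
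\item[(i)] the top $r$ eigenvalues of $M$ are within $\zeta$ of $z_b$, and the
others lie in $[-2\sigma-\zeta,2\sigma+\zeta]$;
\item[(ii)] the projector $P$ on the top $r$ eigenvectors satisfies
$\|BPB^\top-(b-\sigma^2/b)I\|\le C\eta$;
\item[(iii)] each remaining unit eigenvector $w$ satisfies
$|Bw|^2\le C\sqrt\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $3\zeta<z_b-2\sigma$. Except with probability $e^{-cN}$, the
spectrum of $W_n/\sqrt N$ lies in $J=[-2\sigma-\zeta,2\sigma+\zeta]$
\cite{DS01}. Let $\mu_\sigma$ be the semicircle law of variance $\sigma^2$,
and let $m(z)=\int(z-t)^{-1}d\mu_\sigma(t)$. Then $|m|\le1/\sigma$ and
$z=1/m+\sigma^2m$, whence
\[
 z-z_b=(1-bm)(1/m-\sigma^2/b).
\]
It follows that $m(z_b)=1/b$, that $|1-bm(z)|\ge c|z-z_b|$ on bounded sets,
and that
\begin{equation}\label{eq:residue}
 \frac{bm(z)}{1-bm(z)}=\frac{b-\sigma^2m(z)}{z-z_b}.
\end{equation}

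Let $\varphi:\R\to\R$ have supremum norm, Lipschitz constant and total
variation at most $L$. For a unit vector $v$, the quantity
$v^\top\varphi(W_n/\sqrt N)v$ is a $CL/\sqrt N$-Lipschitz function of standard
Gaussian variables. By orthogonal invariance, its mean is the integral of
$\varphi$ against the expected spectral distribution. That distribution is
within $O(n^{-1/4})$ of the semicircle law of variance $n\Delta/N$ in
Kolmogorov distance \cite{Bai93}. So the mean is
$\int\varphi\,d\mu_\sigma+O(L\eta)$. Apply Gaussian concentration on a
$1/4$-net of the unit sphere of the row space of $B$. The net has at most
$9^r$ points and $r\le\eta^4N$. Hence, with probability at least
$1-e^{-c\eta^2N}$,
\[
 \Bigl\|B\varphi(W_n/\sqrt N)B^\top-b\Bigl(\int\varphi\,d\mu_\sigma\Bigr)I
 \Bigr\|\le CL\eta .
\]

We use this for the real and imaginary parts of $t\mapsto(z-t)^{-1}$, with $t$
clipped to $J$. We let $z$ run over $\eta$-nets of the circle $|z-z_b|=\zeta$
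and of the segment $J+i\epsilon$, where $\epsilon=C_0\sqrt\eta$. The union
bound costs a factor $O(1/\eta)$, which is harmless because
$\eta^2N\ge\eta^{-2}$. For $G(z)=B(z-W_n/\sqrt N)^{-1}B^\top$ we get
\[
 \|G(z)-bm(z)I\|\le
 \begin{cases}C\eta&\text{on the circle},\\
 C\eta/\epsilon^2=C/C_0^2&\text{on the segment}.\end{cases}
\]
For large $C_0$ and small $\eta$, the matrix $I-G$ therefore has a bounded
inverse on both sets, and there
\[
 B(z-M)^{-1}B^\top=G(I-G)^{-1}.
\]

Integrate around the circle and use \eqref{eq:residue}. This proves the
estimate in (ii) for the projector associated with the eigenvalues inside the
circle, so there are at least $r$ such eigenvalues. By interlacing, at most
$r$ eigenvalues of $M$ lie outside $J$. This proves (i) and (ii). If $w$ has
eigenvalue $t\in J$, then
$|Bw|^2/\epsilon\le\|\operatorname{Im}B(t+i\epsilon-M)^{-1}B^\top\|\le C$,
which is (iii).
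\end{proof}

\subsection{The lower bound}

Condition on $S$, put $n=|S|$, and let $j\notin S$. Let $\Lambda_j$ be the
ratio of the likelihood of $Y$ under the support $S\cup\{j\}$ to its
likelihood under the support $S$.

Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $Y_S$, in decreasing order
of the eigenvalues. Let $y_1,\dots,y_n$ be the coordinates of
$(Y_{j\mu})_{\mu\in S}/\sqrt\Delta$ in this basis, and put
$y_0=Y_{jj}/\sqrt{2\Delta}$. Given $Y_S$, these are independent standard
Gaussian variables, and they are independent for different $j\notin S$. With
$\xi_k=X_Sw_k/\sqrt{N\Delta}$, we have
\begin{equation}\label{eq:LR}
 \Lambda_j=\E'\exp\sum_{k=0}^n\Bigl(y_kv_k-\frac{v_k^2}2\Bigr),\qquad
 v_0=\frac{|x|^2}{\sqrt{2N\Delta}},\quad v_k=\xi_k^\top x\quad(k\ge1).
\end{equation}
Here $\E'$ averages over $x\sim\cN(0,I_r)$ and, independently, over $X_S$
drawn from its posterior given $Y_S$. Put $u=(y_1,\dots,y_r)$ and
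$\omega=r\sqrt{\eta_0}$. Then $\omega=o(r)$, and $\omega\to0$ if
$r=o(N^{1/9})$.

\begin{lemma}\label{lem:LR}
For $Y_S$ in a set of probability $1-o(1)$, and whenever $|u|^2\le\gamma r$,
\[
 \E\bigl[(\ell(u)-\log\Lambda_j)_+\,\big|\,Y_S,|u|\bigr]
 \le\varepsilon_N:=C(\omega+\sqrt\omega)+o(1).
\]
\end{lemma}

\begin{proof}
Let $A$ be the $r\times r$ matrix with columns $\xi_1,\dots,\xi_r$. Consider
the event
\[
 \cG=\Bigl\{\|AA^\top-(\gamma-1)I\|\le C\eta_0,\quad
 \sum_{k>r}|\xi_k|^4\le C\omega\Bigr\}.
\]
Apply \eqref{eq:wishart} and Lemma~\ref{lem:spec} with $\nu=b=\rho$ and
$\eta=2\eta_0$. Since $\sum_k|\xi_k|^2=O(r)$ on the event in question, we get
$\PP(\cG)\to1$. Hence $\PP(\cG\mid Y_S)\ge1-o(1)$ for $Y_S$ in a set of
probability $1-o(1)$. Fix such a $Y_S$.

The posterior density of $X_S$ is proportional to
\[
 \exp\Bigl(\frac{\Tr(X_SY_SX_S^\top)}{2\Delta\sqrt N}
 -\frac{\|X_SX_S^\top\|_F^2}{4\Delta N}-\frac{\|X_S\|_F^2}2\Bigr).
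\]
It depends on the $\xi_k$ only through the matrices $\xi_k\xi_k^\top$, and so
does $\cG$. We may therefore restrict \eqref{eq:LR} to $\cG$ and average over
independent signs of the $\xi_k$ with $k>r$. This replaces each factor
$e^{y_kv_k}$, $k>r$, by $\cosh(y_kv_k)$.

On $\cG$, the polar decomposition $A=RH$ satisfies
$\|H-\sqrt{\gamma-1}\,I\|\le C\eta_0$. Replace $x$ by $Rx$, which has the same
law. Then $(v_1,\dots,v_r)=Hx$, and $v_k=\xi_k^\top Rx$ for $k>r$. Completing
the square gives
\[
 e^{\sqrt{\gamma-1}\,u^\top x-(\gamma-1)|x|^2/2}\,\cN(0,I_r)(dx)
 =e^{\ell(u)}\,\pi_u(dx),\qquad
 \pi_u=\cN\Bigl(\frac{\sqrt{\gamma-1}}\gamma u,\frac1\gamma I_r\Bigr).
\]
We now use $\log\cosh t\ge t^2/2-t^4/12$ and Jensen's inequality to obtain
\begin{equation}\label{eq:jensen}
 \log\Lambda_j\ge\ell(u)+\log\PP(\cG\mid Y_S)-\E''\Theta ,
\end{equation}
where
\[
 \Theta=C\eta_0(|u|^2+|x|^2)+|y_0|v_0+\frac{v_0^2}2
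 +\frac12\Bigl|\sum_{k>r}(y_k^2-1)v_k^2\Bigr|+\frac1{12}\sum_{k>r}y_k^4v_k^4 .
\]
The average $\E''$ is over $x\sim\pi_u$ and an independent $X_S$ from the
posterior conditioned on $\cG$.

Average also over $y_0$, the $y_k$ with $k>r$, and the direction of $u$,
keeping $|u|^2\le\gamma r$ fixed. The law of $x$ is then orthogonally
invariant, with $\E|x|^4\le Cr^2$. Moreover $x$ is independent of $X_S$, $y_0$
and $(y_k)_{k>r}$. So $\E[v_k^4\mid X_S]\le C|\xi_k|^4$, and
$\E\sum_{k>r}v_k^4\le C\omega$. Given $x$ and $X_S$, the sum inside the
absolute value is centered, with variance $2\sum_{k>r}v_k^4$. Therefore
\[
 \E\Theta\le C\Bigl(r\eta_0+\frac r{\sqrt N}+\frac{r^2}N+\sqrt\omega+\omega
 \Bigr)\le C'(\omega+\sqrt\omega).
\]
Together with \eqref{eq:jensen}, this proves the lemma.
\end{proof}

\emph{The lower bound in (a).} Reveal all labels except $s_j$. The Bayes error
for $s_j$ is then $\E\min(1-\rho,\rho\Lambda_j)$, computed under $s_j=0$. We
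have
\[
 \min(1-\rho,\rho\Lambda_j)\ge
 \min(1-\rho,\rho e^{\ell(u)})\,e^{-(\ell(u)-\log\Lambda_j)_+}.
\]
Since $\gamma>\tau$, Chernoff's bound gives $\PP(|u|^2>\gamma r)=o(\bar e_r)$.
As $\ell(u)$ depends only on $|u|$, Lemma~\ref{lem:LR} and Jensen's inequality
yield
\begin{equation}\label{eq:lower}
 e_N\ge(1-o(1))\,e^{-\varepsilon_N}\,\bar e_r .
\end{equation}
By \eqref{eq:ebar}, this proves both lower bounds in (a).

\emph{The converse in (b).} By \eqref{eq:ebar}, $d_N\to+\infty$ is equivalent
to $N\bar e_r\to0$, and $d_N\to-\infty$ is equivalent to $N\bar e_r\to\infty$.
Consider a subsequence along which $N\bar e_r$ is bounded away from zero. Then
$r=O(\log N)$ and $\varepsilon_N\to0$. For $Y_S$ as in Lemma~\ref{lem:LR},
Markov's inequality and \eqref{eq:density} give
\[
 \PP(\log\Lambda_j>t_0\mid S,Y_S)
 \ge(1-\varepsilon_N)\,\PP(t_0+1<\ell(u)<t_0+2)\ge c\,\bar e_r .
\]
These events are conditionally independent for $j\notin S$. If one of them
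occurs, $S\cup\{j\}$ has larger posterior probability than $S$, so the maximum
a posteriori estimator fails. That estimator attains $p_N$. Hence
\[
 p_N\le\exp(-c'N\bar e_r)+o(1),
\]
which proves the necessity in (b) and its last assertion.

\subsection{A rough estimate of the support}

\begin{lemma}\label{lem:rough}
There is an estimator $T_0$ such that, for each fixed $\delta>0$, the event
$|T_0\sd S|>\delta N$ is negligible. If $\Delta<\rho^2$, one may take
$T_0=\{\mu:P_{\mu\mu}>r/N\}$, where $P$ projects on the top $r$ eigenvectors
of $Y$.
\end{lemma}

\begin{proof}
Condition on $S$. The set $\{\|X\|\le2\sqrt N\}$ has negligible complement. On
it, $Y/\sqrt N$ is a $C/\sqrt N$-Lipschitz function, in Frobenius norm, of the
underlying standard Gaussian variables. Below we apply Gaussian concentration
to Lipschitz extensions of real functions from this set.

\emph{General $\Delta<\rho$.} Let $k(T)$ be the sum of the top $r$ eigenvalues
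of $Y_T/\sqrt N$, and let $T_0$ maximize $k(T)$ over
$|T|=\lfloor\rho N\rfloor$. We may assume that
$b=\rho-\delta/4>\sqrt{\rho\Delta}$. Use Lemma~\ref{lem:spec} with $\nu=\rho$
and $\zeta=(z_\rho-z_b)/4>0$. For a fixed admissible $T$ that contains $S$ or
is contained in it, $k(T)\ge r(z_\rho-\zeta)$ outside a negligible event.

If $T$ is admissible and $|T\sd S|>\delta N$, then
$|T\cap S|\le(\rho-\delta/2+o(1))N$. By \eqref{eq:wishart}, with probability
$1-o(1)$ we have $X_T^\top X_T/N\preceq B^\top B$ for some $B$, depending only
on $X$, with $BB^\top=bI$. By monotonicity of eigenvalues and
Lemma~\ref{lem:spec}, $k(T)\le r(z_b+\zeta)$ with probability $1-o(1)$,
uniformly in $T$. The function $k(T)$ is $C\sqrt{r/N}$-Lipschitz. Its extension
thus exceeds $r(z_b+2\zeta)$ with probability at most $e^{-cNr}$. Since
$r\to\infty$, a union bound over the at most $2^N$ sets $T$ finishes this
case.

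\emph{The case $\Delta<\rho^2$.} Put $c_0=\Delta/\rho^2<1$ and
$c_1=(1-(1-\rho)c_0)/\rho>1$. Let $\Pi$ project on the row space of $X$.
Lemma~\ref{lem:spec} with $\nu=1$ and $b=\rho$ shows that
$\Tr(P\Pi)/r\to1-c_0$ in probability.

We use the following elementary fact. If $0\preceq B\preceq I_m$,
$\Tr B\le r$, and $v$ is a uniform unit vector, then $v^\top Bv$ has mean
$\Tr B/m$ and variance at most $2r/m^2$. Given $X$, the law of $Y$ is
invariant under orthogonal maps of $\ker X$. For $\mu\notin S$ the $\mu$th
coordinate vector lies in $\ker X$, so $NP_{\mu\mu}/r\to c_0$ in $L^2$. Since
$\Tr P=r$, it follows that $\sum_{\mu\in S}P_{\mu\mu}/r\to\rho c_1$. Given
only $S$, the law of $Y$ is invariant under orthogonal maps of $\R^S$. Hence
$NP_{\mu\mu}/r\to c_1$ in $L^2$ for $\mu\in S$.

By Lemma~\ref{lem:spec}(i), there is a fixed Lipschitz function $\varphi$ such
that $\varphi(Y/\sqrt N)=P$ outside a negligible event. Let $a_\mu$ be the
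norm of the $\mu$th column of $\varphi(Y/\sqrt N)$, so that
$a_\mu^2=P_{\mu\mu}$ outside that event. Then
\[
 Z=\Bigl(\sum_\mu\bigl(a_\mu-\sqrt{c_{s_\mu}r/N}\bigr)^2\Bigr)^{1/2}
\]
is $o(\sqrt r)$ in probability, and it is $C/\sqrt N$-Lipschitz. So the event
$Z>\epsilon\sqrt r$ is negligible for every $\epsilon>0$. Each misclassified
index contributes at least $cr/N$ to $Z^2$, and the lemma follows.
\end{proof}

\subsection{The optimal estimator}

Let $P_T$ be the projector on the top $r$ eigenvectors of $Y_T$, extended by
zero outside $T$. Let $\delta$ be at most a small constant; it may depend on
$N$. Outside a negligible event,
\begin{equation}\label{eq:uniform}
 \Bigl\|\frac{XP_TX^\top}N-(\rho-\Delta)I\Bigr\|
 \le C\bigl(\eta_0+\sqrt{h(\delta)}\bigr)
 \quad\text{for all $T$ with }|T\sd S|\le\delta N .
\end{equation}
Indeed, there are at most $e^{Nh(\delta)}$ such sets. Apply \eqref{eq:wishart}
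and Lemma~\ref{lem:spec} to each of them, with $\nu=b=\rho$ and with $\eta$ a
large constant multiple of $\eta_0+\sqrt{h(\delta)}$.

Write $Y^{(j)}$ for $Y$ with row and column $j$ deleted.
Lemma~\ref{lem:rough} and \eqref{eq:uniform} hold, with the same proofs, after
one or two given indices have been deleted from $Y$, $X$ and $S$.

\emph{The test.} Given a set $T$ computed from $Y^{(j)}$, put
$y=(Y_{j\mu})_{\mu\ne j}/\sqrt\Delta$. Declare $j\in S$ if $\ell(P_Ty)>t_0$.
Condition on $Y^{(j)}$ and on the columns $x_\mu$, $\mu\ne j$, and suppose
that the norm in \eqref{eq:uniform} is at most a small number $\epsilon$.

If $s_j=0$, then $P_Ty$ is a standard Gaussian vector in an $r$-dimensional
space. If $s_j=1$, it is centered Gaussian with covariance
$P_T+P_TX^\top XP_T/(N\Delta)$. The nonzero eigenvalues of this matrix are at
least $\gamma'=\gamma-\epsilon/\Delta$. Comparing Gaussian densities gives
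$\PP(\gamma'\chi_r^2\le a)\le(\gamma/\gamma')^{r/2}\PP(\gamma\chi_r^2\le a)$
for every $a$. So the conditional error probability of the test is at most
\begin{equation}\label{eq:test}
 e^{C\epsilon r}\,\bar e_r .
\end{equation}
Fix a constant $\delta>0$ so small that, under \eqref{eq:uniform} with
$3\delta$ in place of $\delta$, this bound is at most $e^{-4\cC r/5}$ for
large $N$.

\emph{First round.} For each $j$, compute $T_0$ from $Y^{(j)}$ and run the
test with $T=T_0$. Call the resulting estimator $T_1$. By
Lemma~\ref{lem:rough}, $\E|T_1\sd S|\le Ne^{-3\cC r/4}$ for large $N$.

\emph{Second round.} For each $j$, compute both $T_0$ and $T_1$ from
$Y^{(j)}$. Set $T=T_1$ if $|T_1\sd T_0|\le2\delta N$, and $T=T_0$ otherwise.
Run the test with this $T$, and call the resulting estimator $\hat S$.

Outside a negligible event, $|T\sd S|\le3\delta N$. By Markov's inequality,
$|T\sd S|\le r^{-4}N$ except with probability $2r^4e^{-3\cC r/4}$. These
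events, in which $S$ is taken without $j$, are independent of $x_j$ and of the
noise in row $j$. We apply \eqref{eq:uniform} and \eqref{eq:test} at both
levels of accuracy and get
\[
 \frac{\E|\hat S\sd S|}N\le
 \bar e_r\,e^{Cr(\eta_0+\sqrt{h(r^{-4})})}
 +2r^4e^{-3\cC r/4}e^{-4\cC r/5}+o(\bar e_r)
 \le(1+o(1))\,e^{Cr\eta_0}\,\bar e_r .
\]
Here $r\eta_0=o(r)$, and $r\eta_0\to0$ if $r=o(N^{1/9})$. With
\eqref{eq:lower}, this proves (a).

Suppose that $d_N\to+\infty$. Then $\E|\hat S\sd S|\to0$. For $r\le N^{1/10}$
this follows from $N\bar e_r\to0$, and for larger $r$ it follows from the
bound $Ne^{-\cC r+o(r)}$. This completes (b). When $\Delta<\rho^2$, each
evaluation of $T_0$ and each test takes one eigendecomposition. The two nested
rounds use $O(N^2)$ of them, which proves (c). \qed

\section{Conclusions}

The large-rank picture of \cite{LKZ15} holds without an ansatz on the order
parameter, and both of its predictions have sharp forms. At fixed density, the
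entropy of the support lowers the threshold by an amount of order $r^{-1/3}$.
For fixed $\Delta<\rho<1$ and $1\ll r\ll N$, the support error has the
exponent of a test between two Gaussian laws whose variances are in the ratio
$\rho/\Delta$. Exact recovery sets in at
$r=(\log N-\frac12\log\log N)/\cC+O(1)$.

We have not tried to optimize the range $r=o(N^{1/9})$ for the prefactor. For
$\rho^2\le\Delta<\rho$ our rough estimate uses exhaustive search, and we make
no claim about efficient algorithms there. The refinement is efficient
throughout $\Delta<\rho$, so an efficient estimator with the guarantee of
Lemma~\ref{lem:rough} would be enough to attain the optimal error.

\end{document}
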